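\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{extension}{Extension Theorem}
\newtheorem*{breakpoint}{Breakpoint Theorem}

\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}

\title{A Note on the Dimension of Invariant Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ observed comparisons are consistent with an invariance axiom. Their out-of-sample predictions are the comparisons shared by all invariant weak orders that agree with them. We ask how many of these weak orders are needed to produce exactly the same predictions. For a commutative family of transformations, finitely many always suffice. The worst case is $\Theta(m)$ for families of rank at most one, $m^{\Theta(d\log m)}$ for families of rank $d$ with $2\le d\le\sqrt m$, and $2^{\Theta(m)}$ when the rank is unrestricted. For Koopmans' stationarity axiom with at least two prizes, nine observations can require infinitely many. All of the lower bounds persist when the representing weak orders need not be invariant.
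\end{abstract}

\section{Introduction}

This note measures how complicated the predictions of an invariance axiom can be. Let $\M$ be a family of transformations of a consumption space $X$. An analyst observes finitely many comparisons, and assumes that they come from a weak order satisfying $x\succeq y\iff\omega(x)\succeq\omega(y)$ for all $\omega\in\M$. She can then predict any comparison on which all such weak orders consistent with her data agree. \citet{cc2023} showed that these predictions can go beyond those obtained by transforming the observations and chaining them together.\medskip

The predictions are thus the unanimity ranking of a committee of invariant preferences, and this committee is typically infinite. We ask how small it can be made without changing its unanimity ranking. In the absence of invariance, a committee of size linear in the number of observations is enough. Under invariance, finitely many observations rank infinitely many pairs, and it is not evident that any finite committee will do.\medskip

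The answer depends on whether the transformations commute and, if they do, on their \emph{rank}, which counts how many of them are independent. For rationalizable data with at most $m$ observations, we obtain the following worst-case sizes.

\begin{center}
\begin{tabular}{ll}
\hline
Family of transformations & Weak orders needed\\
\hline
Commutative, rank at most one & $\Theta(m)$\\
Commutative, rank $d$, where $2\le d\le\sqrt m$ & $m^{\Theta(d\log m)}$\\
Commutative, rank unrestricted & $2^{\Theta(m)}$\\
Koopmans' stationarity, at least two prizes & infinitely many, for $m\ge 9$\\
\hline
\end{tabular}
\end{center}

A single transformation, such as a one-period delay of a dated reward, therefore leaves the classical order of growth unchanged. With a second commuting transformation, such as the payment of one unit of money, no polynomial bound holds, although the growth remains far below exponential. Our upper bounds use only invariant weak orders consistent with the data. Our lower bounds apply to arbitrary weak orders, and hence to every multi-utility representation of the predictions.

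\subsection{Related Literature}

\citet{cc2023} prove that acyclic relations coherent with a commutative family have invariant weak order extensions, and show that this fails for the stationarity axiom of \citet{koopmans}. For abelian group actions, the extension theorem is due to \citet{pruss}. In a sequel, \citet{cc2024} describe which comparisons are predicted under an arbitrary family. Corollary~1 of \citet{pruss} describes the intersection of the invariant linear extensions of a partial order under an abelian group. Our Proposition~\ref{prop:hull} is essentially that description, restated for weak orders in terms of convexity. These results identify the predictions, but do not bound the number of extensions needed to represent them.\medskip

That number is an invariant version of the dimension of \citet{dm}, whose connection with finite multi-utility representations is developed by \citet{ok}. Without invariance, a linear upper bound follows from \citet{hiraguchi}, and we borrow the construction of \citet{kelly} for the matching lower bound. Translation-invariant preorders on groups are studied by \citet{okriella}, and the recent preprint \citet{fdp} discusses the dimension of partially ordered groups. A group acting on itself has a single orbit. The superpolynomial growth that we find in rank two comes from the interaction of many orbits.\medskip

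The rate $m^{\log m}$ enters through parametric shortest paths. In an acyclic graph on $n$ vertices whose arc lengths are affine in one parameter, the shortest path changes at most $n^{O(\log n)}$ times \citep{gusfield}, and can change $n^{\Omega(\log n)}$ times \citep{carstensen,ms,gr}. We use this lower bound as a black box. Upper bounds for several parameters appear in \citet{gr}, \citet{bfp}, and \citet{cgr}, the last of whom obtain $n^{O(d\log n)}$ for acyclic graphs with $d$ parameters. The doubling argument in our Lemma~\ref{lem:finite} belongs to this line of work, and we claim no new bound on shortest paths. Our problem has the additional difficulty that its graphs have cycles of either sign. The resulting convex sets need not be closed, and their missing boundary points affect the predictions.\medskip

Finally, we use two ideas from the study of periodic graphs. Matrix multiplication over convex sets is taken from \citet{is}, and the recursion on supports of flows in Lemma~\ref{lem:any} is modeled on \citet{ks}.

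\section{Commutative Families}

Let $\M$ be a set of maps $X\to X$ that contains the identity and is closed under composition. It is a \emph{commutative family} if its members commute. A \emph{weak order} is a complete and transitive relation. We call it \emph{invariant} if
\[
x\succeq y\quad\iff\quad\omega(x)\succeq\omega(y)
\]
for all $x,y\in X$ and $\omega\in\M$. This is strong $\M$-coherency in the terminology of \citet{cc2023}.\medskip

A \emph{data set} $D$ is a finite list of observations, each of the form $x\succeq y$ or $x\succ y$. A \emph{rationalization} of $D$ is an invariant weak order in which every observation holds. If one exists, $D$ is \emph{rationalizable}, and we write $x\succeq_D y$ when $x\succeq y$ in every rationalization. We attach two numbers to this preorder.
\begin{enumerate}
\item[(i)] The \emph{invariant dimension} $\dim_\M D$ is the least size of a non-empty set of rationalizations whose intersection is $\succeq_D$.
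\item[(ii)] The \emph{dimension} $\dim D$ is the least size of a non-empty set of arbitrary weak orders whose intersection is $\succeq_D$.
\end{enumerate}
Clearly $\dim D\le\dim_\M D$, and every multi-utility representation of $\succeq_D$ has at least $\dim D$ members.\medskip

For a commutative family $\M$, let $G$ be the abelian group obtained by formally inverting its members (the Grothendieck group), written additively. Put $V=G\otimes\Q$, and write $\bar g$ for the image of $g\in G$ in $V$. The \emph{rank} of $\M$ is the dimension of the rational vector space $V$. A family generated by $d$ commuting maps has rank at most $d$. Throughout, $\N$ contains zero and logarithms are to base two.\medskip

Our first result bounds the invariant dimension. It places no restriction on $X$, and the transformations need not be injective.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\M$ be a commutative family of rank $d$, and let $D$ be a rationalizable data set with $m\ge2$ observations. Then:
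\begin{enumerate}
\item[(i)] $\dim_\M D\le 4m+2$ if $d\le1$;
\item[(ii)] $\dim_\M D\le m^{Cd\log m}$ if $2\le d<\infty$;
\item[(iii)] $\dim_\M D\le 13\,m^2\,3^m$ for every $d$, finite or infinite.
\end{enumerate}
\end{theorem}

Each rate is attained in a simple environment. Let $X=Y\times\N^d$, and let $\M$ consist of the translations $(y,z)\mapsto(y,z+z')$ for $z'\in\N^d$. This family has rank $d$. Call a weak order on $X$ \emph{positive linear} if it is represented by
\[
U(y,z)=\pi(y)+\lambda\cdot z,
\]
where $\pi:Y\to\R$ and every coordinate of $\lambda\in\R^d$ is positive.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$, and in each of the cases below, there are a finite set $Y$ and a rationalizable data set $D$ of at most $m$ strict observations on $Y\times\N^d$ such that:
\begin{enumerate}
\item[(i)] $\dim D\ge\lfloor m/6\rfloor$, for any given $d\ge0$;
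\item[(ii)] $\dim D\ge m^{cd\log m}$, for any given $d$ with $2\le d\le\sqrt m$;
\item[(iii)] $\dim D\ge2^{\lfloor m/3\rfloor}$, for $d=\lfloor m/3\rfloor+1$.
\end{enumerate}
The same bounds hold if $\succeq_D$ is replaced by the intersection of any class of rationalizations that includes all the positive linear ones.
\end{theorem}

Both theorems are proved in the Appendix. Two examples indicate their scope.

\begin{example}
Let $(y,z_1,z_2)\in Y\times\N^2$ denote a prize $y$ and $z_1$ units of money, delivered at date $z_2$. Quasilinearity is invariance under increases in $z_1$, and stationarity for dated rewards is invariance under increases in $z_2$. Under either axiom alone, $4m+2$ preferences reproduce the predictions of any $m$ consistent observations. Under both, the worst case is $m^{\Theta(\log m)}$.\medskip

The lower bound survives if the analyst also assumes that money is desirable and delay is not. Indeed, the construction for Theorem~\ref{thm:lower} can be reflected in the date coordinate. It then applies even if she admits only the utilities $\pi(y)+z_1-\theta z_2$ with $\theta>0$.
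\end{example}

\begin{example}
Homotheticity on a cone is invariance under $x\mapsto\alpha x$ for all $\alpha>0$. Invariance to independent background risk, on a space of lotteries closed under convolution, is invariance under the maps $\mu\mapsto\mu*\nu$. These commutative families can have infinite rank and uncountably many orbits. By Theorem~\ref{thm:upper}(iii), the predictions of any rationalizable data set are nonetheless the unanimity ranking of finitely many of its rationalizations.
\end{example}

\subsection{The Geometry of Counterfactual Predictions}\label{sec:geometry}

By Lemma~\ref{lem:group} in the Appendix, we may pass to an action of the group $G$, which we write as $g\cdot x$. For $Y\times\N^d$, this amounts to passing to $Y\times\Z^d$. Choose a base point $r_i$ in each orbit $i$, and let $H_i\subseteq G$ be its stabilizer.\medskip

Form a directed graph whose vertices are the orbits. Each observation can be written as ranking some $g\cdot r_i$ weakly or strictly above some $g'\cdot r_j$. It contributes one arc from $i$ to $j$, with \emph{gain} $g'-g$. In addition, each $h\in H_i$ contributes a \emph{stabilizer loop} at $i$, with gain $h$. The gain of a walk is the sum of the gains of its arcs, and the empty walk is allowed. Define
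\[
K_{ij}=\conv\{\bar w: w\text{ is the gain of a walk from $i$ to $j$}\}\subseteq V.
\]
Here and below, convex and affine hulls are taken over $\Q$.

\begin{proposition}\label{prop:hull}
Let an abelian group $G$ act on $X$, and let $D$ be rationalizable. Then $r_i\succeq_D g\cdot r_j$ if and only if $\bar g\in K_{ij}$.
\end{proposition}

Chaining translates of observations yields the gains of walks. The remaining predictions come from taking the convex hull. In Example~4 of \citet{cc2023}, for instance, there are two arcs with gains $1$ and $-1$, and the additional prediction is their midpoint.\medskip

Roughly speaking, one rationalization can refute all the comparisons that lie beyond one side of $K_{ij}$, so that our problem is to count sides. The next example shows why this needs care.

\begin{example}\label{ex:open}
Let $X=\{a,b,c\}\times\Z^2$, with translations, and suppose we observe
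\begin{align*}
(a,0,0)&\succ(b,0,0), & (a,0,0)&\succ(c,0,1),\\
(c,0,0)&\succ(b,0,0), & (c,0,0)&\succ(c,1,0).
\end{align*}
The walks from $a$ to $b$ have gains $(0,0)$ and $(k,1)$ for $k\in\N$. Hence
\[
K_{ab}=\{(0,0)\}\cup\{z\in\Q^2:z_1\ge0,\ 0<z_2\le1\}.
\]
The point $(1,0)$ is in the closure of $K_{ab}$ but not in $K_{ab}$, so $(a,0,0)\succeq(b,1,0)$ is not predicted. Yet this comparison holds in every rationalization of the form $\pi(y)+\lambda\cdot z$, since the data force $\lambda_1<0$. Thus $K_{ab}$ is not a polyhedron, and such utilities do not suffice for Theorem~\ref{thm:upper}.
\end{example}

Our lower bounds use the following device of \citet{dm}. A \emph{standard example of size $N$} in a preorder consists of $N$ pairs $(\xi_\alpha,\eta_\alpha)$ such that $\xi_\alpha\succeq\eta_\beta$ if and only if $\alpha\ne\beta$. Any set of weak orders whose intersection is the preorder must contain, for each $\alpha$, a member with $\eta_\alpha\succ\xi_\alpha$. No member can serve two indices, as this would give
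\[
\eta_\alpha\succ\xi_\alpha\succeq\eta_\beta\succ\xi_\beta\succeq\eta_\alpha.
\]
The set therefore has at least $N$ members.

\section{Non-commutative Families}\label{sec:streams}

Let $X=Z^{\N}$ be the space of streams of prizes from $Z$. For a finite word $u$ over $Z$, write $u\sigma$ for the stream that delivers $u$ and then continues with $\sigma$. Stationarity in the sense of \citet{koopmans} is invariance under the maps $\sigma\mapsto u\sigma$. For this family, even the finiteness asserted by Theorem~\ref{thm:upper} fails.

\begin{theorem}\label{thm:streams}
Suppose $Z$ has at least two elements. Under stationarity, there is a rationalizable data set $D$ of nine strict observations such that $\succeq_D$ is not the intersection of finitely many weak orders. In particular, $\succeq_D$ has no finite multi-utility representation.
\end{theorem}

We describe the data here. Fix prizes $0,1\in Z$, and consider the words
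\[
a=0001,\qquad b=0010,\qquad p=0100,\qquad q=1000.
\]
Choose streams $x,s,t\in\{0,1\}^{\N}$, none eventually periodic and no two with a common tail. The observations are
\begin{equation}\label{eq:nine}
\begin{aligned}
px&\succ x, &\qquad t&\succ x, &\qquad t&\succ pt,\\
qbx&\succ at, & at&\succ bx, & bx&\succ as,\\
as&\succ qas, & bs&\succ qbs, & bs&\succ at.
\end{aligned}
\end{equation}
In every rationalization, and for all $k\ge0$, stationarity and transitivity give
\[
t\succeq p^{k+1}x\succeq p^kx\succeq x,\qquad q^{k+1}bx\succeq qbx,\qquad as\succeq q^kas,\qquad bs\succeq q^kbs.
\]

Fix $N$, and for $0\le i\le N$ define
\[
\xi_i=q^{N-i}\,b\,p^{i}x,\qquad \eta_i=q^{N-i}\,a\,p^{i+1}x.
\]
We claim that every rationalization has $\xi_i\succ\eta_j$ whenever $i\ne j$. Put $k=|i-j|$. If $i<j$, then
\[
q^kbp^ix\succeq q^kbx\succeq qbx\succ at\succeq ap^{j+1}x,
\]
and prefixing $q^{N-j}$ proves the claim. If $i>j$, we compare $s$ with $p^ix$. When $s\succeq p^ix$, we also have $s\succeq p^{j+1}x$, and so
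\[
bp^ix\succeq bx\succ as\succeq q^kas\succeq q^kap^{j+1}x.
\]
When $p^ix\succ s$, we have instead
\[
bp^ix\succ bs\succeq q^kbs\succ q^kat\succeq q^kap^{j+1}x.
\]
In either case, prefixing $q^{N-i}$ proves the claim.\medskip

The data do not locate $s$ within the increasing sequence $x,px,p^2x,\ldots$. Lemma~\ref{lem:witness} in the Appendix shows that, for each $i$, there is a rationalization that places $s$ between $p^ix$ and $p^{i+1}x$ and has $\eta_i\succ\xi_i$. Hence $\succeq_D$ contains a standard example of size $N+1$ for every $N$, and Theorem~\ref{thm:streams} follows.

\section{Conclusion}

Commutativity ensures that finitely many rationalizations account for all the predictions of finite, rationalizable data, and the rank governs how many may be needed. We have not matched the constants in the exponents of Theorems~\ref{thm:upper} and~\ref{thm:lower}, and we have not determined which non-commutative families retain finiteness. Our upper bounds are also purely algebraic. It would be useful to know what becomes of them when rationalizations must be continuous on a connected space.

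\appendix

\section{Proof of Theorem~\ref{thm:upper}}

We use the following result, which is Theorem~2 of \citet{pruss} and a special case of Theorem~1 of \citet{cc2023}.

\begin{extension}
Let an abelian group act on a set, and let $\succeq$ be an invariant preorder. Then there is an invariant weak order $\succeq'$ with $\succeq\,\subseteq\,\succeq'$ and $\succ\,\subseteq\,\succ'$.
\end{extension}

\begin{lemma}\label{lem:group}
Let $\M$ be a commutative family on $X$. There are a $G$-set $\hat X$ and a map $\iota:X\to\hat X$ such that the invariant weak orders on $X$ are exactly the pullbacks under $\iota$ of the $G$-invariant weak orders on $\hat X$.
\end{lemma}

\begin{proof}
Let $\hat X$ be the quotient of $X\times\M$ that identifies $(x,\omega)$ with $(x',\omega')$ when $\zeta\omega'(x)=\zeta\omega(x')$ for some $\zeta\in\M$. Each $\zeta\in\M$ acts on $\hat X$ by $(x,\omega)\mapsto(\zeta(x),\omega)$, with inverse $(x,\omega)\mapsto(x,\zeta\omega)$. Hence $G$ acts on $\hat X$. The map $\iota(x)=(x,\mathrm{id})$ commutes with $\M$, so pullbacks of invariant weak orders are invariant.\medskip

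Conversely, given an invariant weak order $\succeq$ on $X$, rank $(x,\omega)$ weakly above $(x',\omega')$ when $\omega'(x)\succeq\omega(x')$. Members of $\M$ commute, and may be applied to or canceled from both sides of any comparison. This rule is therefore well defined, complete, transitive and invariant. Its pullback is $\succeq$.
\end{proof}

It follows that $\succeq_D$ is the pullback of $\succeq_{\iota(D)}$, and that $\dim_\M D\le\dim_G\iota(D)$. For the rest of this section, $G$ acts on $X$, the data set $D$ is rationalizable, and we use the notation of Section~\ref{sec:geometry}. Let $I_0$ be the set of orbits that meet the data, and put $n=|I_0|\le2m$. Let $L_i$ be the span of the image of $H_i$ in $V$. Since $H_i$ is a group, $L_i$ is also the convex hull of this image.\medskip

By an \emph{order} on a rational vector space we mean a translation-invariant linear order. We write $z<K$ if $z<w$ for all $w\in K$. We need two standard facts.
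\begin{enumerate}
\item[(F1)] If $B,K\subseteq V$ are disjoint and convex, some order has $z<K$ for every $z\in B$. Indeed, the positive multiples of $K-B$ form a convex cone omitting zero, and any maximal such cone is the set of positive elements of an order.
\item[(F2)] The complement of a possibly empty affine subspace $A$ is the union of two convex sets. For non-empty $A$, take the points above and below $A$ in an order on $V/(A-A)$.
\end{enumerate}

\begin{lemma}\label{lem:reverse}
Fix an orbit $i$.
\begin{enumerate}
\item[(a)] If $\bar g\in K_{ij}$, then $r_i\succeq_D g\cdot r_j$.
\item[(b)] For each order $<$ on $V$, there is a single rationalization in which $g\cdot r_j\succ r_i$ for all $j$ and $g$ with $\bar g<K_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clear denominators in a convex combination for $\bar g$, and multiply once more to remove torsion. This gives $kg=w_1+\cdots+w_k$ in $G$, where $k\ge1$ and each $w_l$ is the gain of a walk from $i$ to $j$. Every rationalization has $r_i\succeq w_l\cdot r_j$. If one had $g\cdot r_j\succ r_i$, it would have $(g-w_l)\cdot r_j\succ r_j$ for each $l$. But the set $\{h:h\cdot r_j\succ r_j\}$ is closed under addition and omits zero, whereas the elements $g-w_l$ sum to zero.\medskip

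(b) Adjoin all the desired comparisons to $D$ as new strict observations. Each contributes a new arc from some $j$ to $i$, with gain $-g$. Let $\succeq_0$ be the reflexive and transitive closure of all translates of old and new observations. By the Extension Theorem, it suffices to show that strict observations are strict in $\succeq_0$. Equivalently, no cycle of translated observations may contain a strict one.\medskip

A cycle of old observations contains no strict one, because $D$ is rationalizable. Consider then a cycle that uses a new observation. Write its points as $g_l\cdot r_{i_l}$, using the same expression for the first and last. If its $l$-th step translates an observation of gain $\gamma$, then
\[
g_l-g_{l-1}\in H_{i_{l-1}}+\gamma+H_{i_l}.
\]
After inserting stabilizer loops, we obtain a closed walk of gain zero that uses a new arc. All new arcs end at $i$. The closed walk therefore splits into pieces, each an old walk from $i$ to some $j$ followed by a new arc. In $V$, such a piece has gain $w-\bar g$ with $w\in K_{ij}$ and $\bar g<K_{ij}$. These gains are all positive, so they cannot sum to zero.
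\end{proof}

Proposition~\ref{prop:hull} follows from Lemma~\ref{lem:reverse} and (F1), applied with $B=\{\bar g\}$.\medskip

Say that a non-empty set $\Lambda$ of orders \emph{separates} a convex set $K\subseteq V$ if each $z\notin K$ satisfies $z<K$ for some order in $\Lambda$. By (F1), if the complement of $K$ is a union of $N\ge1$ convex sets, then $K$ is separated by at most $N$ orders.

\begin{lemma}\label{lem:count}
Suppose that, for each $i\in I_0$, the set $\Lambda_i$ separates $K_{ij}$ for all $j\in I_0$. Then $\dim_GD\le2+\sum_{i\in I_0}|\Lambda_i|$.
\end{lemma}

\begin{proof}
Every pair of alternatives is a translate of a pair $(r_i,g\cdot r_j)$. By Proposition~\ref{prop:hull}, we must supply a rationalization with $g\cdot r_j\succ r_i$ whenever $\bar g\notin K_{ij}$. For each $i\in I_0$ and each order in $\Lambda_i$, take the rationalization of Lemma~\ref{lem:reverse}(b). These handle all pairs with $i\in I_0$, since $K_{ij}$ is empty for $j\notin I_0$.\medskip

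Two more rationalizations handle $i\notin I_0$. Both agree with a fixed rationalization on the orbits in $I_0$. The first places all other orbits above these, arranges them in a linear order, and ranks the points $g\cdot r_i$ within each by an order on $V/L_i$. The second places the other orbits below, and reverses the ranking both across and within them. For $i\notin I_0$, the comparison $r_i\succeq g\cdot r_j$ holds in both only if $j=i$ and $\bar g\in L_i=K_{ii}$.
\end{proof}

It remains to separate the sets $K_{ij}$. In finite rank, we exhaust each by polytopes with a uniformly bounded number of facets, and then take limits of orders. Limits of linear inequalities would recover only the closure, which Example~\ref{ex:open} shows to be inadequate.

\begin{lemma}\label{lem:finite}
Suppose $V$ has finite dimension $d$. Put $M=m+n(2d+1)$, $\ell=\lceil\log n\rceil$, and
\[
N=(2M^2+1)^d\,(2n^4+1)^{2\ell d}.
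\]
For all $i,j\in I_0$, the set $K_{ij}$ is separated by at most $N+2$ orders.
\end{lemma}

\begin{proof}
At each $k\in I_0$, retain only the stabilizer loops with gains $0$ and $\pm h$, where the elements $h\in H_k$ are chosen so that their images form a basis of $L_k$. These loops generate a group with convex hull $L_k$, so $K_{ij}$ is unchanged. The graph on $I_0$ now has at most $M$ arcs.\medskip

\textbf{Step 1: Exhaustion by polytopes.} For a matrix $A$ of possibly empty polytopes, indexed by $I_0\times I_0$, define its square by
\[
(A*A)_{ij}=\conv\bigcup_{k}(A_{ik}+A_{kj}).
\]
Let $A^0_{ij}$ be the convex hull in $V$ of the gains of arcs from $i$ to $j$. Let $A$ be the result of squaring $A^0$ a total of $\ell$ times. Then $A_{ij}$ is the convex hull of the gains of walks from $i$ to $j$ of length at most $2^\ell$, and $2^\ell\ge n$. For each integer $T\ge1$, put
\[
B^T_{ij}=T A_{ii}+A_{ij},
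\]
and let $C^T$ be the result of squaring $B^T$ a total of $\ell$ times.\medskip

We have $K_{ik}+K_{kj}\subseteq K_{ij}$, and $TA_{ii}$ is the sum of $T$ copies of $A_{ii}$. Hence $C^T_{ij}\subseteq K_{ij}$. Since $0\in A_{ii}$, these polytopes increase with $T$. We claim that their union is $K_{ij}$.\medskip

Consider a walk from $i$ to $j$. List its vertices as $v_1=i,v_2,\ldots,v_r$ in order of first visit, and put $v_{r+1}=j$. Cut the walk at these first visits, and erase cycles from each of the $r$ pieces. What remains is a simple path from each $v_k$ to $v_{k+1}$. What is erased is a collection of simple cycles, each passing through some $v_k$. If $T$ is at least the number of these cycles, the gain of the walk lies in
\[
\sum_{k=1}^r\big(TA_{v_kv_k}+A_{v_kv_{k+1}}\big).
\]
This set is contained in $C^T_{ij}$, because $r\le2^\ell$ and $0\in B^T_{jj}$. The union of the $C^T_{ij}$ is convex, so the claim follows.\medskip

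\textbf{Step 2: Counting faces.} As $\lambda$ ranges over the linear functionals on $V$, its signs on $h$ given vectors form at most $(2h+1)^d$ patterns. This standard bound follows from the recursion $F(h,d)\le F(h-1,d)+2F(h-1,d-1)$ for the maximal number of patterns, with $F(0,d)=F(h,0)=1$.\medskip

For a polytope $P$, let $P^\lambda$ be the face on which $\lambda$ is minimized, with $\varnothing^\lambda=\varnothing$. For a matrix $R$ of polytopes, let $\nu(R)$ be the number of distinct arrays $(R_{ij}^\lambda)_{i,j}$. Each entry of $R$ has at most $\nu(R)$ facets. The array for $A^0$ is determined by the signs of $\lambda$ on differences of arc gains, so $\nu(A^0)\le(2M^2+1)^d$.\medskip

Now fix an array for $R$, and choose a point $z_{ij}$ in each of its non-empty entries. For any $\lambda$ that produces this array, $(R*R)_{ij}^\lambda$ is the convex hull of the sets $R_{ik}^\lambda+R_{kj}^\lambda$ over those $k$ that minimize $\lambda(z_{ik}+z_{kj})$. For all $i$ and $j$ at once, these minimizers are determined by the signs of $\lambda$ on at most $n^4$ fixed vectors. Therefore
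\[
\nu(R*R)\le(2n^4+1)^d\,\nu(R).
\]
Moreover $(B^T_{ij})^\lambda=TA_{ii}^\lambda+A_{ij}^\lambda$, so $\nu(B^T)\le\nu(A)$. There are $2\ell$ squarings in all, and hence $\nu(C^T)\le N$ for every $T$.\medskip

\textbf{Step 3: Passing to the limit.} The complement of $C^T_{ij}$ is a union of at most $N+2$ convex sets: two outside its affine hull, by (F2), and one beyond each facet within that hull. So there are orders $<^T_1,\ldots,<^T_{N+2}$ that separate it. Fix a non-principal ultrafilter $\mathcal U$ on the positive integers, and define
\[
z<_kz'\quad\iff\quad\{T:z<^T_kz'\}\in\mathcal U.
\]
Each $<_k$ is an order on $V$. If $z\notin K_{ij}$, then $z$ belongs to no $C^T_{ij}$, so for some $k$ the set of $T$ with $z<^T_kC^T_{ij}$ belongs to $\mathcal U$. Each $w\in K_{ij}$ lies in $C^T_{ij}$ for all large $T$. Hence $z<_kK_{ij}$.
\end{proof}

\begin{lemma}\label{lem:any}
Whatever the dimension of $V$, each $K_{ij}$ is separated by at most $3^{m+1}+2$ orders.
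\end{lemma}

\begin{proof}
We cover the complement of $K=K_{ij}$ by this many convex sets disjoint from $K$. We may suppose that $K$ is non-empty. In this proof all gains are taken in $V$.\medskip

Let $S$ be a subset of the $m$ arcs contributed by observations. An \emph{$S$-walk} is a walk from $i$ to $j$ that uses only arcs of $S$ and stabilizer loops. Let $K(S)$ and $A(S)$ be the convex and affine hulls of the gains of $S$-walks. Call $S$ \emph{good} if an $S$-walk exists, every arc of $S$ lies on one, and
\[
K\cap A(S)=K(S).
\]
The set $S_0$ of all observation arcs lying on walks from $i$ to $j$ is good.\medskip

\textbf{Step 1: Flows.} Fix a good set $S$. Let $P\subseteq\Q^S$ be the polyhedron of non-negative unit flows from $i$ to $j$, or of non-negative circulations if $i=j$. Write $\gamma(f)=\sum_ef_e\gamma_e$, where $\gamma_e$ is the gain of $e$. Let $L$ be the sum of the spaces $L_k$, as $k$ ranges over $i$ and the endpoints of arcs of $S$. Put $Q=\gamma(P)+L$, so that $K(S)\subseteq Q$.\medskip

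If $f\in P$ is positive on every arc of $S$ and $v\in L$, then $\gamma(f)+v\in K(S)$. To see this, choose a positive integer $r$ such that $rf$ is integral and $rv$ is a sum of gains of stabilizer loops at the vertices just listed. Take $rf_e$ copies of each arc $e\in S$, together with $r$ auxiliary arcs from $j$ to $i$. The resulting multigraph is connected, and each vertex has equal in-degree and out-degree. It therefore has an Euler circuit. Deleting the auxiliary arcs leaves $r$ walks from $i$ to $j$ that together visit all its vertices. After the stabilizer loops are inserted, their average gain is $\gamma(f)+v$.\medskip

Modulo $L$, the set $Q$ is a finite-dimensional polyhedron and a linear image of $P$. Its facets have distinct faces of $P$ as preimages, so there are at most $2^{|S|}$ of them. For each facet, choose a defining affine function $\phi$ on $V$ that is non-negative on $Q$ and constant along $L$.\medskip

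Suppose that $z\in A(S)$ has $\phi(z)>0$ for every facet. Averaging $S$-walks gives a flow $f_0\in P$ that is positive on all of $S$. The segment from $\gamma(f_0)$ to $z$ can be prolonged beyond $z$ within $Q$. Hence $z\in\gamma(f)+L$ for some flow $f$ that is positive on all of $S$, and so $z\in K(S)$. Thus every $z\in A(S)\setminus K$ has $\phi(z)\le0$ for some facet.\medskip

\textbf{Step 2: Three convex sets for each facet.} Fix a facet $\phi$, and let $F=\{z\in A(S):\phi(z)=0\}$. The flows with $\phi(\gamma(f))=0$ form a proper face of $P$. They are therefore exactly the flows supported in some $S'\subsetneq S$. It follows that the $S$-walks on whose gain $\phi$ vanishes are exactly the $S'$-walks. Since $S$ is good and $\phi\ge0$ on $K(S)$, we obtain
\begin{equation}\label{eq:face}
A(S')\subseteq F,\qquad K\cap F=K(S').
\end{equation}
To the pair $(S,\phi)$ we assign the convex set $\{z\in A(S):\phi(z)<0\}$, and two convex sets whose union is $F\setminus A(S')$, as provided by (F2). All three are disjoint from $K$.\medskip

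If $A(S')$ is non-empty, delete from $S'$ the arcs that lie on no $S'$-walk. This changes neither $K(S')$ nor $A(S')$, and by \eqref{eq:face} the resulting set is good.\medskip

\textbf{Step 3: The cover.} Two convex sets cover $V\setminus A(S_0)$. Given $z\in A(S_0)\setminus K$, choose a minimal good set $S$ with $z\in A(S)$. By Step~1, some facet has $\phi(z)\le0$. By minimality and Step~2, $z\notin A(S')$. So $z$ belongs to one of the three sets assigned to $(S,\phi)$. The total number of sets is at most
\[
2+3\sum_S2^{|S|}\le2+3^{m+1}.\qedhere
\]
\end{proof}

We can now finish the proof. If $d\le1$, there are at most two orders on $V$, and by (F1) they separate every convex set. Lemma~\ref{lem:count} gives $\dim_GD\le2n+2\le4m+2$, which is (i).\medskip

In general, let $\Lambda_i$ be the union over $j\in I_0$ of sets that separate $K_{ij}$. Lemmas~\ref{lem:count} and~\ref{lem:any} give
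\[
\dim_GD\le2+4m^2(3^{m+1}+2)\le13\,m^2\,3^m
\]
for $m\ge2$, which is (iii). This also implies (ii) when $d>m$. When $2\le d\le m$, the quantities in Lemma~\ref{lem:finite} satisfy $M\le7m^2$ and $\ell\le2+\log m$, so that $\log N=O(d\log^2m)$ with an absolute constant. Lemma~\ref{lem:count} gives $\dim_GD\le2+4m^2(N+2)$, which is (ii).\qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the following result of \citet{carstensen} and \citet{ms}. A detailed proof is given by \citet[Theorem~1]{gr}.

\begin{breakpoint}
There is $c_0>0$ such that, for all sufficiently large $n$, there are an acyclic directed graph on $n$ vertices without parallel arcs, vertices $s$ and $t$, and rational numbers $a_e,b_e$ for each arc $e$, for which the function
\[
\theta\mapsto\min_P\sum_{e\in P}(a_e+\theta b_e)
\]
has at least $n^{c_0\log n}$ breakpoints. The minimum is over paths $P$ from $s$ to $t$.
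\end{breakpoint}

By negating the weights and shifting $\theta$, we may replace the minimum by a maximum and make all breakpoints positive. We may also delete vertices that lie on no path from $s$ to $t$. The next lemma converts breakpoints into a standard example.

\begin{lemma}\label{lem:standard}
Let $\Gamma$ be an acyclic directed graph with $\mu$ arcs, possibly parallel, in which every vertex lies on a path from $s$ to $t$. Suppose that, for rational $a_e$ and $b_e$, the function $\max_P\sum_{e\in P}(a_e+\theta b_e)$ has $N\ge2$ positive breakpoints. Then for each $d\ge2$ there are a finite set $Y$, a data set $D$ of $(d-1)\mu$ strict observations on $Y\times\N^d$, and $N^{d-1}$ pairs $(\xi_\alpha,\eta_\alpha)$ such that:
\begin{enumerate}
\item[(a)] for each $\alpha$, some positive linear rationalization has $\eta_\alpha\succ\xi_\alpha$;
\item[(b)] $\xi_\alpha\succeq_D\eta_\beta$ whenever $\alpha\ne\beta$.
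\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf e_0,\ldots,\mathbf e_{d-1}$ be the standard basis of $\Q^d$. Join $d-1$ copies of $\Gamma$ in series, identifying the sink of each with the source of the next. Let $Y$ be the resulting vertex set, and let $s$ and $t$ now denote its first source and last sink. Give arc $e$ of copy $l$ the gain $a_e\mathbf e_0+b_e\mathbf e_l$. The convex hull of the gains of paths from $s$ to $t$ is
\[
K=K_1+\cdots+K_{d-1},
\]
where $K_l$ is the polygon spanned by the gains of paths through copy $l$.\medskip

Let $\Theta\subseteq\Q$ be the set of positive breakpoints. For $\theta\in\Theta$, the function $z_0+\theta z_l$ is maximized over $K_l$ on an edge parallel to $\mathbf e_l-\theta\mathbf e_0$. Since $N\ge2$, each $K_l$ is two-dimensional, and $K$ has dimension $d$. For $\alpha\in\Theta^{d-1}$, put $\lambda_\alpha=(1,\alpha)$. This functional is maximized over $K$ on a sum of $d-1$ segments with independent directions, and hence on a facet. Choose a rational point $c_\alpha$ in the relative interior of that facet.\medskip

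Put $p_\alpha=(-|\alpha|^2,2\alpha)$, where $|\cdot|$ is the Euclidean norm. Then $\lambda_\alpha\cdot(p_\beta-p_\alpha)=-|\alpha-\beta|^2$. Choose a positive rational $\delta$ smaller than $|\alpha-\beta|^2$ for all $\alpha\ne\beta$. For rational $\varepsilon>0$, define
\[
u_\alpha=\varepsilon(p_\alpha-\delta\mathbf e_0)-c_\alpha,\qquad v_\beta=\varepsilon p_\beta.
\]
As $\varepsilon\to0$, the difference $v_\beta-u_\alpha$ tends to $c_\alpha$. Furthermore,
\[
\lambda_\alpha\cdot(v_\beta-u_\alpha)=\max_{z\in K}\lambda_\alpha\cdot z+\varepsilon\big(\delta-|\alpha-\beta|^2\big).
\]
Near $c_\alpha$, the polytope $K$ coincides with the half-space $\lambda_\alpha\cdot z\le\lambda_\alpha\cdot c_\alpha$. So, for small enough $\varepsilon$,
\begin{equation}\label{eq:inout}
v_\beta-u_\alpha\in K\quad\text{for }\alpha\ne\beta,\qquad
\lambda_\alpha\cdot(v_\alpha-u_\alpha)>\max_{z\in K}\lambda_\alpha\cdot z.
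\end{equation}

Multiply all gains and all the $u_\alpha,v_\alpha$ by a common denominator. Then add one large integer vector to all the $u_\alpha,v_\alpha$, so that they lie in $\N^d$. Both operations preserve \eqref{eq:inout}. For each arc from $y$ to $y'$ with gain $\gamma$, let $D$ contain one observation $(y,z)\succ(y',z+\gamma)$, where $z$ and $z+\gamma$ lie in $\N^d$. Put $\xi_\alpha=(s,u_\alpha)$ and $\eta_\alpha=(t,v_\alpha)$.\medskip

For (a), fix $\alpha$ and $\kappa>0$, and give an arc of gain $\gamma$ the length $\lambda_\alpha\cdot\gamma+\kappa$. Let $\pi(y)$ be the greatest length of a path from $y$ to $t$. Then $U(y,z)=\pi(y)+\lambda_\alpha\cdot z$ satisfies every observation strictly. As $\kappa\to0$, the value $\pi(s)$ tends to $\max_{z\in K}\lambda_\alpha\cdot z$, while $\pi(t)=0$. By \eqref{eq:inout}, $U(\eta_\alpha)>U(\xi_\alpha)$ for small $\kappa$. Part (b) follows from \eqref{eq:inout} and Proposition~\ref{prop:hull}, since $K=K_{st}$.
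\end{proof}

Properties (a) and (b) give a standard example of size $N^{d-1}$ in the intersection of any class of rationalizations that includes the positive linear ones.\medskip

For part (ii) of the theorem, apply the Breakpoint Theorem with $n=\lfloor m^{1/4}\rfloor$. The graph has $\mu\le\sqrt m$ arcs, so $(d-1)\mu\le m$. The standard example has size at least $2^{c_0(d-1)\log^2n}$. This is at least $m^{cd\log m}$ for a suitable $c>0$ and all large $m$.\medskip

For (iii), let $\Gamma$ consist of three parallel arcs with weights $0$, $\theta-1$ and $2\theta-3$. Their maximum has breakpoints $1$ and $2$. Apply Lemma~\ref{lem:standard} with $d-1=\lfloor m/3\rfloor$.\medskip

For (i), we follow \citet{kelly}. Let $Y$ consist of distinct elements $x_k,y_k,u_k,v_k$ for $1\le k\le\lfloor m/6\rfloor$, and identify $Y$ with $Y\times\{0\}$. Observe
\[
x_k\succ u_k,\quad u_k\succ u_{k+1},\quad u_k\succ y_{k+1},\qquad
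x_k\succ v_k,\quad v_k\succ v_{k-1},\quad v_k\succ y_{k-1},
\]
whenever the indices are in range. This relation is acyclic, and there is a path from $x_k$ to $y_l$ exactly when $k\ne l$. It remains acyclic when any single comparison $y_k\succ x_k$ is added, so some $\pi:Y\to\R$ respects the enlarged relation. The utility $\pi(y)+\sum_lz_l$ then gives a positive linear rationalization with $y_k\succ x_k$. Thus the pairs $(x_k,y_k)$ have properties (a) and (b).\qed

\section{Proof of Theorem~\ref{thm:streams}}

The following lemma completes the argument of Section~\ref{sec:streams}. Prefixing $q^{N-i}$ to its last comparison gives $\eta_i\succ\xi_i$.

\begin{lemma}\label{lem:witness}
For every $i\ge0$, there is a stationary weak order on $Z^{\N}$ that satisfies \eqref{eq:nine}, has $p^{i+1}x\succ s\succ p^ix$, and has $ap^{i+1}x\succ bp^ix$.
\end{lemma}

\begin{proof}
We first prescribe how the four words act on utility levels. Put $\rho_k=1-2^{-k}$, and choose $\rho$ with $\rho_i<\rho<\rho_{i+1}$. Let $h_p(r)=(r+1)/2$, so that $h_p^k(0)=\rho_k$. Choose continuous, strictly increasing maps $h_a,h_b,h_q:[0,10]\to[0,10]$ with
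\[
\begin{aligned}
h_a(\rho)&=2, &\quad h_a(\rho_{i+1})&=5, &\quad h_a(2)&=6,\\
h_b(0)&=3, & h_b(\rho_i)&=3+\rho_i, & h_b(\rho)&=9,\\
h_q(2)&=1, & h_q(3)&=7, & h_q(9)&=8.
\end{aligned}
\]

Next we realize these maps with two prizes. The words $a,b,p,q$ are $w_k=0^{3-k}10^k$ for $k=0,1,2,3$. Put $f_0(r)=r+11$ on $\R$, and
\[
f_1(r+11k)=h_{w_k}(r)-11(3-k)\qquad\text{for }r\in[0,10],\ 0\le k\le3.
\]
This defines a continuous, strictly increasing function on the union of four disjoint closed intervals. Extend it to an increasing bijection of $\R$. For every other prize $z$, let $f_z$ be the identity. For a word $u=z_1\cdots z_k$, put $f_u=f_{z_1}\circ\cdots\circ f_{z_k}$. Then $f_w=h_w$ on $[0,10]$ for each $w\in\{a,b,p,q\}$.\medskip

Finally we define $U:Z^{\N}\to\R\cup\{+\infty\}$. Set $U(x)=0$, $U(s)=\rho$ and $U(t)=2$. If a stream $\sigma$ shares a tail with some $y\in\{x,s,t\}$, write $\sigma=u\tau$ and $y=v\tau$, and put
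\[
U(\sigma)=f_u\big(f_v^{-1}(U(y))\big).
\]
To see that this is well defined, suppose also that $\sigma=u'\tau'$ and $y'=v'\tau'$, with $u'$ at least as long as $u$. Then $u'=uw$ and $\tau=w\tau'$ for some word $w$. The streams $y$ and $y'$ share a tail, so $y=y'$. Since $y$ is not eventually periodic, $v'=vw$. Hence $f_{u'}\circ f_{v'}^{-1}=f_u\circ f_v^{-1}$. On all remaining streams, put $U=+\infty$.\medskip

With the convention $f_z(+\infty)=+\infty$, we have $U(z\sigma)=f_z(U(\sigma))$ for every prize $z$ and stream $\sigma$. Each $f_z$ is strictly increasing, so the weak order represented by $U$ is stationary. The nine observations in \eqref{eq:nine} become
\[
\begin{aligned}
\tfrac12&>0, &\qquad 2&>0, &\qquad 2&>\tfrac32,\\
7&>6, & 6&>3, & 3&>2,\\
2&>1, & 9&>8, & 9&>6.
\end{aligned}
\]
Moreover $U(p^{i+1}x)=\rho_{i+1}>\rho>\rho_i=U(p^ix)$, and
\[
U(ap^{i+1}x)=5>3+\rho_i=U(bp^ix).\qedhere
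\]
\end{proof}

\end{document}
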